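# Optimal exponential bounds for relative errors of empirical saddlepoint and bootstrap tail approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a smooth, asymptotically standard normal function of the mean of $n$ independent, identically distributed vectors with a moment generating function. Robinson and Skovgaard bounded the probability that the empirical saddlepoint approximation to its tail, at $x$ standard deviations, has a large relative error. Their bound is as small as the tail probability only below $x=n^{1/6}$. We show that, once observations larger than $\log^2n$ are discarded, the logarithm of the approximation is in error by $O((1+x)^3\sqrt z/n)$ outside a set of probability $Ce^{-z}$, for $1\le z\le n/\log^8n$ and $x\le\sqrt n/\log^2n$. This extends the zone to $x=o(n^{1/4})$. Under a nondegeneracy condition we find the exact exponential rate and show that it is locally minimax, so that no estimator passes the order $n^{1/4}$. The untrimmed approximation also reaches $o(n^{1/4})$ for Studentized functions of means, but for standardized means with exponential tails it stops at $n^{1/6}$. The trimmed bootstrap obeys the same bound with an added term $O((1+x)/\sqrt n)$, without Cramér's continuity condition.

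*Key words and phrases.* Moderate deviations, smooth functions of means, trimming, local minimax bound.

## 1. Introduction

Let $\bar X$ be the mean of $n$ independent copies of a random vector whose moment generating function is finite near the origin. Let $g(\bar X)$ be a smooth statistic such that $\sqrt n\,g(\bar X)$ is asymptotically standard normal. A test based on it requires
$$T(a)=\Pr\{g(\bar X)\ge a\}.$$
We write $x=\sqrt n\,a$ throughout. Let $Q(a)$ be the saddlepoint approximation to $T(a)$, and $\hat Q(a)$ its empirical version [Feuerverger (1989); Jing, Feuerverger and Robinson (1994)]. Robinson and Skovgaard (1998), cited below as RS, proved that
$$\Pr\Big(\Big|\frac{\hat Q(a)}{Q(a)}-1\Big|\le C(1+x)^3n^{-1+\delta}\ \text{ for }0<x<\eta n^{\beta}\Big)\ge1-C'\exp(-cn^\alpha) \tag{1.1}$$
when $0\le\beta<1/3$, $0<\delta\le1-3\beta$ and $0<\alpha<\min\{2\delta,1/6+\delta/3\}$.

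For testing, the exceptional set should be less probable than the tail itself, since otherwise it could account for most rejections. Call the range of $x$ in which this can be arranged, with relative error tending to zero, the *matching zone*. RS point out that their result does not extend this zone beyond $n^{1/6}$.

We determine how far it extends. Let $\check Q$ be the empirical saddlepoint approximation computed after discarding observations larger than $\log^2n$. Under the hypotheses of RS we obtain the following.

| Approximation | Exponent $\alpha$ in (1.1) | Matching zone |
|---|---|---|
| $\hat Q$, general statistic | $\min\{2\delta,\ 1/6+\delta/3\}$, endpoint included | $o(n^{1/6})$ |
| $\hat Q$, Studentized function of a mean | $\min\{2\delta,\ 1/3+2\delta/3\}$ | $o(n^{1/4})$ |
| $\check Q$, general statistic | $2\delta$, for $\delta<1/2$ | $o(n^{1/4})$ |

We also find exact rates. Suppose the influence function of the skewness term has variance $\tau^2>0$, and fix a tolerance $\varepsilon$ for $|\log(\check Q/Q)|$. At $x\sim kn^{1/4}$ the tolerance is exceeded with probability
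$$Q(a)^{\varepsilon^2/(\tau^2k^8)+o(1)},$$
and no estimator achieves a larger exponent uniformly over shrinking neighborhoods of the true law. The boundary is therefore $x\sim(\varepsilon n/\tau)^{1/4}$. For standardized means with exponential tails, we show that a single large observation stops $\hat Q$ at $n^{1/6}$, so some modification of $\hat Q$ is necessary.

Relative errors of the bootstrap were studied by Hall (1990), Wood (2000), Jing, Shao and Wang (2003) and Delaigle, Hall and Jin (2011). The closest later work concerns Student's $t$. Fan, Hall and Yao (2007) showed that bootstrap calibration of $m$ tests is accurate for $\log m=o(n^{1/2})$ when the data are bounded. Liu and Shao (2014) obtained this range for sub-Gaussian data, and under six moments after truncation. Thus the scale $n^{1/4}$ is known for Student's $t$, and we take the idea of truncating before resampling from Liu and Shao. What we add is a bound for general smooth statistics over a full range of confidence levels, the exact exponential rates, and a matching lower bound for all estimators.

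Ermakov (2012) proves moderate deviation principles for bootstrap empirical measures. Chernozhukov and Chetverikov (2026) and Wu, Guo and Zhou (2026) treat relative errors of the Gaussian multiplier bootstrap in high dimensions, with scalar range at most $o(n^{1/6})$. Niu, Huang, Ray Choudhury and Katsevich (2024) bound the error of a saddlepoint approximation to a resampling distribution, which is a different error from that in (1.1). Our lower bound uses the change of measure of Bahadur (1960), in the moderate deviation form studied by Ermakov (2025). The competition between Gaussian fluctuations and one large summand goes back to Nagaev (1969); see also Brosset, Klein, Lagnoux and Petit (2020).

Section 2 states the saddlepoint results and derives them from two lemmas. Section 3 treats the bootstrap. Section 4 proves the two lemmas.

## 2. Main results

### 2.1. Notation

Let $X=(Y,V)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ have law $P$, carried by a set $\mathcal X$. The block $V$ holds variables used only for Studentizing, and $d_2=0$ is allowed. For a law $R$ write $Rf=\int f\,dR$. Let $\mu_R=(\mu_Y,\mu_V)$ be its mean, $\Sigma_R$ the covariance matrix of $Y$, and $\vartheta_R=(\mu_R,\Sigma_R)$.

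The statistic is $g(\bar X;\vartheta_P)$, with $g$ measurable. Primes and the subscripts $y,v$ denote derivatives in the first argument. Put
$$r=r(X)=1+\max_{i,k}\{|Y_i|,\ |V_k|^{1/2}\}.$$
Two conditions are assumed throughout.

**(G)** In a neighborhood of $(\mu_P,\vartheta_P)$, the functions $g,g',g''$ and, if $d_2>0$, $g_{vvy}$ are continuously differentiable in both arguments. In this neighborhood, for every law $R$ on $\mathcal X$,
$$g((\mu_Y,v);\vartheta_R)=0,\qquad b^T\Sigma_Rb=1,\quad\text{where } b=g_y(\mu_R;\vartheta_R).$$

**(T)** $P\exp(c_0r^p)<\infty$ for some $c_0>0$ and $p\in[1,2]$, with $p=2$ if $d_2>0$.

Theorems 1 and 2 of RS belong to the case $d_2=0$, $p=1$. For a Studentized function of a mean, let $V$ list the distinct entries of $YY^T$ and take
$$g(y,v)=\frac{f(y)-f(\mu_Y)}{\{f'(\mu_Y)^T(v-yy^T)f'(\mu_Y)\}^{1/2}},$$
with $f\in C^3$ and a positive denominator at $\mu_P$. One may use $f'(y)$ in the denominator if $f\in C^4$. Then (G) holds, and (T) with $p=2$ says exactly that $X$ has a moment generating function near the origin, as RS assume. The same statistic can also be read as having a single block $X$, with $d_2=0$ and $p=1$.

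Given $R$, let $K$ be its cumulant generating function, let $\Lambda(\nu)=\sup_t\{t^T\nu-K(t)\}$, and write $g=g(\cdot\,;\vartheta_R)$. Let $\nu$ minimize $\Lambda$ on $\{g=a\}$, and define $t$ and $\lambda$ by
$$K'(t)=\nu,\qquad t=\lambda g'(\nu). \tag{2.1}$$
With derivatives evaluated at $t$ and $\nu$, and $J=I-\lambda K''g''$, set
$$w=\sqrt{2\Lambda(\nu)},\qquad G=\{\det J\cdot g'^TJ^{-1}K''g'\}^{-1/2},\qquad \psi=\frac{wG}{\lambda},$$
$$w^*=w-\frac{\log\psi}{nw},\qquad Q_R(a)=\bar\Phi(\sqrt n\,w^*),\qquad \bar\Phi=1-\Phi .$$
Formula (2.8) of RS has no factor $J^{-1}$ in $G$. All our statements and proofs hold for either version.

Let $\hat P$ be the empirical law of $X_1,\dots,X_n$, and $P_M$ the empirical law of those observations with $r(X_i)\le M$. Then
$$Q=Q_P,\qquad \hat Q=Q_{\hat P},\qquad \check Q=Q_{P_M}\ \text{ with } M=\log^2n .$$
By (T), $\check Q=\hat Q$ except with probability smaller than any power of $1/n$. An undefined approximation is counted as having infinite error.

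We shall see that $w=a+A_0(R)a^2+o(a^2)$, where
$$A_0(R)=-\tfrac16R\{b^T(Y-\mu_Y)\}^3-\tfrac12h^Tg''(\mu_R)h,\qquad h=\operatorname{cov}_R(X,b^TY). \tag{2.2}$$
Define the influence function and its variance by
$$\phi(X)=\frac{d}{d\theta}A_0\big((1-\theta)P+\theta\delta_X\big)\Big|_{\theta=0},\qquad \tau^2=P\phi^2 .$$
Then $|\phi|\le Cr^3$. For a standardized mean, with standardized variable $U$ and skewness $\kappa$,
$$\phi=-\tfrac16\{U^3-3U-\tfrac32\kappa(U^2-1)-\kappa\}.$$
For Student's $t$, replace $-\frac16$ by $\frac13$.

Let $\mathcal N_n$ be the set of laws $P'\ll P$ with $|dP'/dP-1|\le1/\log n$. The constants $c,C,\eta$ may change between occurrences. They depend only on $P$ and $g$ unless stated otherwise, and $n$ is always sufficiently large.

### 2.2. Bounds for the relative error

**THEOREM 1.** *For $1\le z\le cn^{p/2}$, with probability at least $1-Ce^{-z}$,*
$$\Big|\log\frac{\hat Q(a)}{Q(a)}\Big|\le C\,\frac{(1+x)^3}{n}\Big(\sqrt z+\frac{z^{3/p}}{\sqrt n}\Big)\qquad\text{for all }0<a\le c(z+\log n)^{-1/p}.$$

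**THEOREM 2.** *For $1\le z\le n/\log^8n$, with probability at least $1-Ce^{-z}$,*
$$\Big|\log\frac{\check Q(a)}{Q(a)}\Big|\le C\,\frac{(1+x)^3\sqrt z}{n}\qquad\text{for all }0<a\le1/\log^2n .$$

**COROLLARY 1.** *Let $0\le\beta<1/3$, $0<\delta\le1-3\beta$ and $C>0$. For suitable $c,\eta,C'>0$, inequality (1.1) holds with $\alpha=\min\{2\delta,\ p(1+2\delta)/6\}$. If $\delta<1/2$, it holds for $\check Q$ with $\alpha=2\delta$.*

The case $p=1$ contains Theorems 1 and 2 of RS. The case $p=2$ gives the second row of the table.

The proofs use one norm to measure the distance between two laws. Give each coordinate of $Y$ weight 1 and each coordinate of $V$ weight 2. For a multi-index $j$, let $[j]$ be the total weight of the monomial $X^j$, so that $|X^j|\le r^{[j]}$. Define
$$\xi(R,a)=\big(a^{([j]-3)_+}\,RX^j\big)_{j\ne0},\qquad \|\xi\|=\sum_{j\neq 0}\frac{(2\rho)^{[j]}}{j!}\,|\xi_j|,$$
where $\rho\ge1$ is a constant fixed in Section 4.2. For a pair $(R,R')$ put
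$$D=\|\xi(R,a)-\xi(R',a)\|,$$
and let $D_{\le2}$ and $D_{\ge4}$ be the parts of this sum with $[j]\le2$ and $[j]\ge4$. Finally, let $e_3(u)=e^u-1-u-u^2/2$, and when $d_2=0$ let $L=b^TX$, with $b$ evaluated at $P$.

The first lemma is deterministic and the second is probabilistic. Both are proved in Section 4.

**LEMMA 1.** *Let $R'\in\mathcal N_n$, and let $R$ belong to $\mathcal N_n$ or have finite support in $\mathcal X$. There is an $\eta>0$ such that the following hold for $0<a\le\eta$.*

*(a) For $R'$ we have $w^*=a+O(a^2+1/n)$. If $D_{\le2}\le\eta$, $aD\le\eta$ and $D\le\sqrt n$, then $Q_R(a)$ is well defined and*
$$|\log\{Q_R(a)/Q_{R'}(a)\}|\le C(1+x)^3n^{-1/2}D .$$

*(b) Along any sequence with $a\to0$, $x\to\infty$ and $D\to0$,*
$$\log\{Q_R(a)/Q_{R'}(a)\}=-na^3\{(R-R')\phi+O(D_{\ge4})+o(D)\}. \tag{2.3}$$
*If $d_2=0$, then also*
$$\log\{Q_R(a)/Q_{R'}(a)\}=n(R-R')e_3(aL)+na^3\{O(D_{\le2})+o(D)\}. \tag{2.4}$$

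*(c) If $d_2=0$ and $D\le\eta$, then for $R$ we have $|t|+|\nu-\mu_R|\le Ca$ and $w^*=w+O(1/n)$. Each of $\lambda/a$, $w/a$ and $g'^TK''g'$ equals $1+O(a)$.*

**LEMMA 2.** *Sample from $P'\in\mathcal N_n$. Let $1\le z\le cn$ and $M\ge C_0(\log n)^{1/p}$, where $C_0$ is a large constant, and put*
$$\epsilon_k=\sqrt{z/n}+M^{k-p}z/n .$$
*Fix $C_1\ge1$. With probability at least $1-Ce^{-z}$, the pair $(P_M,P')$ satisfies*
$$D_{\le2}\le C\epsilon_2,\qquad D\le C\epsilon_3,\qquad D_{\ge4}\le CaM\epsilon_3\qquad\text{for all }0<a\le C_1/M,$$
*where $C$ may depend on $C_1$. On the same event, $P_Mr^3\le C(1+\epsilon_3)$ and $\hat P(r>M)\le C\sqrt{z/n}$. If $M=C_0(z+\log n)^{1/p}$, the event can be chosen so that $P_M=\hat P$ on it.*

**PROOF OF THEOREMS 1 AND 2.** For Theorem 1, take $M=C_0(z+\log n)^{1/p}$ in Lemma 2. Treating $z\le\log n$ and $z>\log n$ separately gives
$$\epsilon_k\le C(\sqrt{z/n}+z^{k/p}/n),\qquad k=2,3 .$$
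If $c$ is small, then $\epsilon_2$ and $\epsilon_3/\sqrt n$ are small. So is $a\epsilon_3$, because $a\epsilon_3\le aM\epsilon_2$. Lemma 1(a) now gives the result.

For Theorem 2, take $M=\log^2n$. Then $\epsilon_2\le\epsilon_3\le2\sqrt{z/n}\to0$, and Lemma 1(a) applies again. □

**PROOF OF COROLLARY 1.** Take $z=c_1n^\alpha$ with $c_1$ small. Since $\alpha/p\le1/6+\delta/3\le1/2-\beta$, Theorem 1 covers the range $x<\eta n^\beta$ for small $\eta$. Theorem 2 covers it because $\beta<1/3$. On this range $(1+x)^3n^{-1+\delta}$ is bounded, so the bounds on logarithms give (1.1). □

### 2.3. Exact rates and optimality

In this subsection $a$, $z$ and $\varepsilon$ depend on $n$.

**THEOREM 3.** *Suppose $\tau>0$, $x\to\infty$, $z\to\infty$, $a=o(1/\log^2n)$ and $z=o(n/\log^8n)$. Put $\varepsilon=x^3\sqrt z/n$. For an estimator $\tilde Q$ let*
$$\pi_n(\tilde Q,P')=\Pr\nolimits_{P'}\big(|\log\{\tilde Q/Q_{P'}(a)\}|>\varepsilon\big).$$

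*(i) Uniformly in $P'\in\mathcal N_n$,*
$$z^{-1}\log\pi_n(\check Q(a),P')\to-\frac1{2\tau^2}.$$

*(ii) For every sequence of estimators $\tilde Q$,*
$$\liminf_{n\to\infty}z^{-1}\log\sup_{P'\in\mathcal N_n}\pi_n(\tilde Q,P')\ge-\frac1{2\tau^2}.$$

*(iii) If also $z=o(n^{p/(6-p)})$ and $a^p(z+\log n)\to0$, then (i) holds for $\hat Q$.*

Beyond the range in (iii), the error of $\hat Q$ is governed by a single observation. Let $\chi_\pm(\varepsilon)>0$ solve $|e_3(\pm\chi_\pm)|=\varepsilon$.

**THEOREM 4.** *Let $d_2=0$, and suppose that*
$$-u^{-p}\log P(\pm L>u)\to\omega_\pm\in(0,\infty]\qquad(u\to\infty),$$
*with at least one limit finite. Let $\varepsilon>0$ be bounded, let $x\to\infty$, and suppose that $m=\varepsilon^{1/3}/a$ satisfies $n^{1/(6-p)}\ll m\ll n^{1/3}$. Then*
$$\log\Pr\big(|\log\{\hat Q(a)/Q(a)\}|>\varepsilon\big)\sim-\min_\pm\ \omega_\pm\{\chi_\pm(\varepsilon)/a\}^p .$$

**COROLLARY 2.** *Let $x\to\infty$ and fix $\varepsilon>0$.*

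*(a) If $x=o(n^{1/4})$, then $\check Q/Q\to1$ uniformly on $(0,a]$, outside a set of probability $o(Q(a))$. The same holds for $\hat Q$ if $x=o(n^{p/(2p+4)})$.*

*(b) If $\tau>0$ and $x\sim kn^{1/4}$, then*
$$\Pr\big(|\log\{\check Q(a)/Q(a)\}|>\varepsilon\big)=Q(a)^{\varepsilon^2/(\tau^2k^8)+o(1)}.$$
*No estimator achieves a larger exponent uniformly over $\mathcal N_n$.*

*(c) Suppose $d_2=0$ and the tail condition of Theorem 4 holds with $p=1$. If $n^{1/6}\ll x\ll n^{3/10}$, then*
$$\Pr\big(|\log\{\hat Q(a)/Q(a)\}|>\varepsilon\big)=Q(a)^{o(1)}.$$

REMARK. Under the tail condition in (c) and with $\tau>0$, take $x=\log n$ and a tolerance of order $x^3n^{-1+\delta}$. Theorem 3(iii) for $\delta<1/10$, and Theorem 4 for $1/10<\delta<1/2$, show that the exponent in the first row of the table cannot be raised when $\beta>0$. We do not compute the constant at the transition $\delta=1/10$.

**PROOF OF THEOREM 3.** For (i) and (iii), take any sequence $P'\in\mathcal N_n$ and fix $N>1+1/(2\tau^2)$. Apply Lemma 2 with $Nz$ in place of $z$. Use $M=\log^2n$ for (i) and $M=C_0(Nz+\log n)^{1/p}$ for (iii). In both cases
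$$aM\to0,\qquad M^{3-p}\sqrt{z/n}\to0 .$$
Hence, outside a set of probability $Ce^{-Nz}$, we have $D=O(\sqrt{z/n})$, $D_{\ge4}=o(\sqrt{z/n})$ and $\hat P(r\le M)\to1$.

Put $f=(\phi-P'\phi)1\{r\le M\}$ and $Z=\sqrt{n/z}\,\hat Pf$. Then $(P_M-P')\phi=\hat Pf/\hat P(r\le M)$ and $\varepsilon=na^3\sqrt{z/n}$. So outside that set, (2.3) gives
$$\varepsilon^{-1}\log\{Q_{P_M}(a)/Q_{P'}(a)\}=-(1+o(1))Z+o(1). \tag{2.5}$$

By (T), $P'f=O(1/n)$ and $P'f^2\to\tau^2$. Moreover,
$$\sqrt{z/n}\,|f|\le C\sqrt{z/n}\,M^{3-p}r^p=o(1)\,r^p .$$
Taylor expansion and dominated convergence now give, for every real $\theta$,
$$z^{-1}\log\mathrm Ee^{\theta zZ}=\frac nz\log P'\exp\big(\theta\sqrt{z/n}\,f\big)\to\frac{\theta^2\tau^2}2 .$$
By the Gärtner–Ellis theorem [Dembo and Zeitouni (1998), Section 2.3], this limit implies
$$z^{-1}\log\Pr(|Z|>u)\to-u^2/(2\tau^2)\qquad\text{for every }u>0 .$$
The exceptional set is negligible by the choice of $N$, so (2.5) proves (i) and (iii).

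For (ii), fix $0<\eta<1/2$. Choose a bounded function $h$ with $Ph=0$, $Ph^2=1$ and $P(h\phi)>(1-\eta)\tau$. Define
$$dP_\pm=(1\pm\theta h)\,dP,\qquad \theta=\frac{\sqrt{z/n}}{(1-2\eta)\tau}.$$
Both laws belong to $\mathcal N_n$. For the pairs $(P_\pm,P)$, inequality (4.1) below gives $D=O(\theta)$ and $D_{\ge4}=O(a\theta)$. By (2.3), the values $\log Q_{P_+}(a)$ and $\log Q_{P_-}(a)$ differ by more than $2\varepsilon$.

On every sample, therefore, $\tilde Q$ fails for $P_+$ or for $P_-$. One of these two failure events has probability at least $1/2$ under $P$. Under $P$, the log likelihood ratio $\sum_i\log(1\pm\theta h(X_i))$ has mean $-(\frac12+o(1))n\theta^2$ and variance $O(n\theta^2)$, and $n\theta^2\to\infty$. Chebyshev's inequality and a change of measure give
$$\max_\pm\pi_n(\tilde Q,P_\pm)\ge\tfrac14\exp\{-(\tfrac12+o(1))n\theta^2\}.$$
Let $\eta\downarrow0$. □

**PROOF OF THEOREM 4.** Put $z=m^p$ and $\Omega=\min_\pm\omega_\pm\{\chi_\pm(\varepsilon)/a\}^p$. Since $\chi_\pm(\varepsilon)\asymp\varepsilon^{1/3}$, we have $\Omega\asymp z$. Fix $N\ge1$ with $Nz\ge2\Omega$.

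Apply Lemma 2 with $Nz$ and $M=C_0(Nz+\log n)^{1/p}=O(m)$, noting that $aM=O(1)$. The assumptions give $\sqrt{z/n}=o(m^3/n)$ and $m^3/n\to0$. Hence $D=O(m^3/n)$ and $D_{\le2}=o(m^3/n)$. Because $a^3m^3=\varepsilon$, (2.4) yields
$$\log(\hat Q/Q)=n(\hat P-P)e_3(aL)+o(\varepsilon)$$
outside a set of probability $Ce^{-Nz}$.

Split this sum at $|L|=\eta m$, with $\eta$ small. The function $a^{-3}e_3(aL)1\{|L|\le\eta m\}$ is bounded in modulus by $Cr^3$ and by $C(\eta m)^{3-p}r^p$. By the Bernstein inequality (4.2) below, this part contributes at most $(CN\eta+o(1))\varepsilon$, except with probability $2e^{-Nz}$. The expectation term of the other part is $O(n\exp\{-c(\eta m)^p\})$, which is $o(\varepsilon)$ because $\varepsilon\ge n^{-3/2}$ and $m\ge n^{1/5}$.

Thus, given $0<\gamma\le1/4$, we can choose $\eta$ so that outside a set of probability $Ce^{-Nz}$,
$$|\log(\hat Q/Q)-(S_+-S_-)|\le\gamma\varepsilon,\qquad S_\pm=\sum_i|e_3(aL_i)|\,1\{\pm L_i>\eta m\}. \tag{2.6}$$

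The functions
$$u^{-2}|e_3(\pm u)|=\int_0^1(1-\theta)\,|e^{\pm\theta u}-1|\,d\theta$$
increase on $u>0$. This has two consequences. First, $\chi_\pm(\varepsilon)/\sqrt\varepsilon$ decreases in $\varepsilon$. Second, since $p\le2$, $|e_3(\pm u)|$ is superadditive in $u^p$, so that
$$S_\pm\le|e_3(\pm aZ_\pm^{1/p})|,\qquad Z_\pm=\sum_i|L_i|^p\,1\{\pm L_i>\eta m\}.$$
For any finite $\omega<\omega_\pm$ we have $\mathrm Ee^{\omega Z_\pm}\le(1+Ce^{-c(\eta m)^p})^n\to1$. Therefore
$$\Pr\{S_\pm>(1-\gamma)\varepsilon\}\le2\exp\big[-\omega(1-\gamma)^{p/2}\{\chi_\pm(\varepsilon)/a\}^p\big].$$
Together with (2.6) and $|S_+-S_-|\le\max_\pm S_\pm$, this gives the upper bound on letting $\gamma\downarrow0$.

For the lower bound, choose the sign attaining $\Omega$. Consider the event that $\pm L_1>\chi_\pm((1+2\gamma)\varepsilon)/a$ and $|L_i|\le\eta m$ for all $i\ge2$. If $\eta$ is small, $|S_+-S_-|>(1+2\gamma)\varepsilon$ on this event. Its probability is at least $\exp\{-(1+2\gamma+o(1))\Omega\}$, which dominates $Ce^{-Nz}$. Apply (2.6) and let $\gamma\downarrow0$. □

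**PROOF OF COROLLARY 2.** Lemma 1(a) gives $\log Q(a)\sim-x^2/2$. For (a), take $z=x^2$ in Theorems 2 and 1. For (b), take $z=\varepsilon^2n^2/x^6$ in Theorem 3. For (c), Theorem 4 gives a log probability of order $-\sqrt n/x$, which is $o(x^2)$. □

## 3. The bootstrap approximation

### 3.1. Notation and main result

In this section $d_2=0$. Studentized statistics are included through their single-block reading. Let $T_R(a)$ be the probability that $g(\bar X;\vartheta_R)\ge a$ for a sample of size $n$ from $R$. Then $T=T_P$ is the true tail, $\hat T=T_{\hat P}$ is the ordinary bootstrap, and $\check T=T_{P_M}$ with $M=\log^2n$ is the trimmed bootstrap.

**THEOREM 5.** *Let $d_2=0$. For $1\le z\le n/\log^8n$, with probability at least $1-Ce^{-z}$,*
$$\Big|\log\frac{\check T(a)}{T(a)}\Big|\le C\Big\{\frac{(1+x)^3\sqrt z}{n}+\frac{1+x}{\sqrt n}\Big\}\qquad\text{for all }0<a\le c/\log^2n .$$
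*For $z\le cn^{p/3}$, Theorem 1 holds for $\hat T/T$ with the same added term. If $\varepsilon\gg x/\sqrt n$, parts (i) and (ii) of Theorem 3 hold with $T$ in place of $Q$. In particular, so do parts (a) and (b) of Corollary 2.*

REMARK. No continuity condition is imposed on $P$. The added term is absorbed by the first when $x^2\sqrt z\ge\sqrt n$, which includes the range $z=x^2$, $x\ge n^{1/6}$. For smaller $x^2\sqrt z$, Theorem 3 of RS gives a finer comparison of $\hat T$ with $\hat Q$ for univariate means under Cramér's condition, and we do not improve on that.

**LEMMA 3.** *Let $R$ be as in Lemma 1. Suppose that $\sqrt{\log n}\le M\le n^{2/5}$, $R(r^3e^{r/M})\le C_1$ and $\|\xi(R,a)-\xi(P,a)\|\le\eta$. Then, with constants depending also on $C_1$,*
$$|\log\{T_R(a)/Q_R(a)\}|\le C(1+x)/\sqrt n\qquad\text{if }0<a\le c/M .$$

**PROOF OF THEOREM 5.** Lemma 3 applies to every law in $\mathcal N_n$, by (T) and (4.1). It applies to $P_M$ on the event of Lemma 2, because $\epsilon_3$ is small in the stated ranges of $z$. Combining it with Theorems 2 and 1 gives the two bounds.

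If $\varepsilon\gg x/\sqrt n$, replacing $Q$ by $T$ changes the logarithms in the proof of Theorem 3 by $o(\varepsilon)$, outside the exceptional sets used there. That proof is therefore unaffected, and the corollary follows as before. □

### 3.2. Proof of the lemma

Let $R_t$ be the law $R$ tilted by the saddlepoint $t$. The moment assumption bounds the third moments and covariance matrices of all tilts of $R$ with parameter of $\ell^1$ norm at most $1/M$. By Lemma 1(c), $\|t\|_1\le1/(2M)$ for small $c$. Chernoff's inequality then shows that a centered sum $S$ of at most $n$ independent observations from $R$, or from $R_t$, satisfies
$$\Pr(|S|\ge u\sqrt n)\le Ce^{-c_2u^2},\qquad0\le u\le\sqrt n/M. \tag{3.1}$$

Put $W=\sqrt n(\bar X-\nu)$, $U=g'(\nu)^TW$ and $\mathcal B=\{|W|\le\sqrt n/M\}$. Since $|\nu-\mu_R|\le Ca$ and $w\le2a$, (3.1) shows that for small $c$ the complement of $\mathcal B$ has probability at most $Cn^{-1/2}e^{-nw^2/2}$ under $R$. Changing measure,
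$$T_R(a)=e^{-nw^2/2}\Big\{\mathrm E_t\big[e^{-\sqrt n\lambda U};\ g(\bar X)\ge a,\ \mathcal B\big]+O(n^{-1/2})\Big\}.$$

On $\mathcal B$, the events $\{g(\bar X)\ge a\}$ and $\{U\ge0\}$ can differ only where $|U|\le C_2|W|^2/\sqrt n$. For integers $k\ge1$ with $k-1\le n/M^2$,
$$\Pr\nolimits_t\big(|U|\le C_2k/\sqrt n,\ |W|^2\ge k-1\big)\le Ckn^{-1/2}e^{-c_3k}.$$
To see this, divide the sample into two halves. One half must contribute a vector of length at least $\sqrt{k-1}/2$ to $W$, an event bounded by (3.1). Conditionally on that half, the Berry–Esseen inequality for the other half bounds the probability that $U$ lies in the stated interval by $Ck/\sqrt n$.

On the part of the discrepancy where $k-1\le|W|^2<k$, the integrand is at most $e^{C_2\lambda k}$. Since $\lambda\le2a$ is small, summing over $k$ gives $O(n^{-1/2})$. Using (3.1) once more, we may replace the expectation by $\mathrm E_t[e^{-\sqrt n\lambda U};U\ge0]$, at a cost of $O(n^{-1/2})$.

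Integration by parts and the Berry–Esseen inequality show that this last expectation is $\mathcal M(\sqrt n\lambda\sigma)+O(n^{-1/2})$, where
$$\sigma^2=g'^TK''g',\qquad \mathcal M(u)=e^{u^2/2}\bar\Phi(u).$$
For $u\ge0$ we have $\mathcal M(u)\asymp(1+u)^{-1}$ and $|\mathcal M'/\mathcal M|\le C/(1+u)$. By Lemma 1(c), $\lambda\sigma=w(1+O(a))$. Hence
$$T_R(a)=\bar\Phi(\sqrt n\,w)\{1+O((1+x)/\sqrt n)\}.$$
The same expression holds for $Q_R(a)$, because $w^*=w+O(1/n)$. □

## 4. Bounds for empirical moments and saddlepoints

### 4.1. Empirical moments

For a small fixed $a_1\le1$,
$$\sum_j\frac{(2\rho a_1)^{[j]}|X^j|}{j!}=\exp\big(2\rho a_1\|Y\|_1+4\rho^2a_1^2\|V\|_1\big)\le e^{c_0r^p/2}.$$
Consequently, for $0\le a\le a_1$,
$$\|\xi(\delta_X,a)\|\le Ce^{c_0r^p/2},\qquad\|\xi(\delta_X,a)\|_{\ge4}\le Ca\,e^{c_0r^p/2}. \tag{4.1}$$

We also use Bernstein's inequality in the following form. If $|f|\le r^3$ and $|f|\le Br^p$, then for $P'\in\mathcal N_n$ and $z>0$,
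$$\Pr\nolimits_{P'}\Big\{|(\hat P-P')f|>C\big(\sqrt{z/n}+Bz/n\big)\Big\}\le2e^{-z}. \tag{4.2}$$
Indeed, (T) gives $P'(f^2e^{c_0|f|/(2B)})\le C$. Hence $\log P'e^{\theta(f-P'f)}\le C\theta^2$ for $|\theta|\le c_0/(2B)$, and Chernoff's inequality applies.

**PROOF OF LEMMA 2.** Let $I_M=1\{r\le M\}$ and
$$f_j=M^{-([j]-3)_+}X^jI_M .$$
Put $k=2$ if $[j]\le2$ and $k=3$ otherwise. Then $|f_j|\le r^kI_M\le M^{k-p}r^p$. Apply (4.2) with $(1+[j])z$ in place of $z$, and sum the failure probabilities over $j$. Outside a set of probability $Ce^{-z}$,
$$|(\hat P-P')f_j|\le C(1+[j])\,\epsilon_k\qquad\text{for all }j .$$

Extend $\xi$ linearly to finite measures. The $j$th coordinate of $\xi(I_M\hat P,a)-\xi(I_MP',a)$ is
$$(aM)^{([j]-3)_+}(\hat P-P')f_j .$$
Since $\sum_j(1+[j])(2\rho C_1)^{[j]}/j!<\infty$, this difference satisfies the three asserted bounds, simultaneously for $a\le C_1/M$.

For large $C_0$ we have $P'\{(1-I_M)e^{c_0r^p/2}\}\le C/n$. By (4.1), replacing $I_MP'$ by $P'$ therefore costs $O(1/n)$ in norm, and $O(a/n)$ in the part with $[j]\ge4$.

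Applying (4.2) to $I_M$ gives $1-\hat PI_M\le C\sqrt{z/n}\le1/2$. Now
$$\xi(P_M,a)-\xi(P',a)=\frac{\xi(I_M\hat P,a)-\xi(P',a)}{\hat PI_M}+\Big(\frac1{\hat PI_M}-1\Big)\xi(P',a).$$
By (4.1), the last term is $O(\sqrt{z/n})$, and its part with $[j]\ge4$ is $O(a\sqrt{z/n})$. This proves the three bounds.

The bound on $P_Mr^3$ follows from (4.2) applied to $r^3I_M$. Finally, if $M=C_0(z+\log n)^{1/p}$, then $nP'(r>M)\le Ce^{-z}$. □

### 4.2. The saddlepoint as a function of the moments

**PROOF OF LEMMA 1.** We rescale the problem so that the singularity at $a=0$ disappears, and then apply the implicit function theorem. Near $\mu_P$, replace $g$ by
$$\{g(y,v)-g(\mu_Y,v)\}/(b^T\Sigma b)^{1/2}.$$
This changes nothing for laws on $\mathcal X$ and preserves the smoothness in (G). The identities in (G) now hold for every $\vartheta=(\mu,\Sigma)$ near $\vartheta_P$. When $d_2=0$, all $v$-blocks below are absent.

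STEP 1. *Rescaling.* Define
$$\bar g(y,v)=a^{-1}g(\mu_Y+ay,\ \mu_V+v),$$
$$\bar K(s)=a^{-2}\{K(as_1,a^2s_2)-as_1^T\mu_Y-a^2s_2^T\mu_V\}=\tfrac12s_1^T\Sigma s_1+\Psi(s),$$
where the last equality defines $\Psi$. Let $S=\operatorname{diag}(aI,I)$, and substitute $\nu=\mu+S\zeta$, $t=a^2S^{-1}u$ and $\lambda=a\ell$. Equations (2.1) and $g(\nu)=a$ become
$$\zeta=(y,v)=\bar K'(u),\qquad u=\ell\,\bar g'(\zeta),\qquad\bar g(\zeta)=1. \tag{4.3}$$

We have $\Lambda(\nu)=a^2\bar\Lambda(\zeta)$, where $\bar\Lambda$ is the Legendre transform of $\bar K$. Also $\bar J=I-\ell\bar K''\bar g''$ equals $S^{-1}JS$. It follows that $g'^TK''g'$ and $G$ are unchanged when computed from the barred quantities. Thus
$$w=a\bar w,\qquad\psi=\bar wG/\ell,\qquad\text{where }\ \bar w^2/2=u^T\zeta-\bar K(u).$$

Because $g(\mu_Y,\cdot)=0$,
$$\bar g(y,v)=\int_0^1g_y(\mu_Y+\theta ay,\ \mu_V+v)^Ty\,d\theta .$$
The same formula with $g_{vy}$ and $g_{vvy}$ gives $\bar g_v$ and $\bar g_{vv}$. The remaining derivatives are $\bar g_y=g_y$, $\bar g_{yv}=g_{yv}$ and $\bar g_{yy}=ag_{yy}$. Hence $\bar g,\bar g',\bar g''$ are $C^1$ in $(\zeta,a,\vartheta)$, including at $a=0$, for bounded $y$ and small $v$.

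STEP 2. *Solving the equations.* Regard $(a,\vartheta,\Psi)$ as a free parameter, with $\Psi$ in the Banach space $C^3(\{|s|\le\rho\})$. The maps $(s,\Psi)\mapsto\Psi(s),\Psi'(s),\Psi''(s)$ are $C^1$.

At $a=0$ and $\Psi=0$ we have $\zeta=(\Sigma u_1,0)$, and (4.3) reads
$$u_1=\ell b,\qquad u_2=\ell\,g_{vy}(\mu)\Sigma u_1,\qquad b^T\Sigma u_1=1 .$$
The solution is $\ell=1$ and $u=u^0=(b,\ g_{vy}(\mu)\Sigma b)$. The Jacobian in $(u,\ell)$ is nonsingular. Indeed, the linearized first and third equations force $\dot\ell=0$ and $\dot u_1=0$, and the second then forces $\dot u_2=0$.

For $\rho>|u^0|+1$, the implicit function theorem gives a $C^1$ solution $(u,\zeta,\ell)$ near $(0,\vartheta_P,0)$.

STEP 3. *The solution is the unique minimizer.* Suppose that $\Psi$ comes from a law, that $\|\Psi\|\le1$ and that $a>0$. By convexity, $\bar\Lambda(\zeta)=u^T\zeta-\bar K(u)$, which is close to $1/2$.

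Let $\zeta'=(y',v')$ satisfy $\bar g(\zeta')=1$ and $\bar\Lambda(\zeta')\le\bar\Lambda(\zeta)\le1$. Test the supremum defining $\bar\Lambda$ at $(y'/|y'|,0)$ and at $(0,\rho v'/|v'|)$. This gives $|y'|\le C$ and $|v'|\le2/\rho$, and the same bounds hold for $\zeta$. For large $\rho$, both points lie in the region where $\bar g$ is smooth.

Put $\Delta=\zeta'-\zeta$. Taylor's formula and (4.3) give
$$u^T\Delta\ge-C\big(a|\Delta_y|^2+|\Delta_y||\Delta_v|+|\Delta_v|^2\big),$$
with $C$ independent of $\rho$. Let $\sigma_0$ bound $\|\Sigma\|$ near $\vartheta_P$, and take $h=(\Delta_y/\sigma_0,\ N\Delta_v)$. If $|u+h|\le\rho$, then
$$\begin{aligned}\bar\Lambda(\zeta')-\bar\Lambda(\zeta)&\ge u^T\Delta+h^T\Delta-\{\bar K(u+h)-\bar K(u)-h^T\zeta\}\\&\ge u^T\Delta+\frac{|\Delta_y|^2}{2\sigma_0}+N|\Delta_v|^2-C\|\Psi\||h|^2 .\end{aligned}$$

First choose $N$ large enough to absorb the terms $C|\Delta_y||\Delta_v|$ and $C|\Delta_v|^2$. Next fix $\rho$ so large that $|u+h|\le C+4N/\rho\le\rho$. Finally take $a$ and $\|\Psi\|$ small. The right side is then positive unless $\Delta=0$, so $\zeta$ is the unique minimizer.

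The multiplier is also unique. The map $\lambda\mapsto g'^TK'(\lambda g')$ is nondecreasing, and its derivative $g'^TK''g'$ at our solution is close to 1.

STEP 4. *Extracting a factor $a$.* For $C^1$ functions of $(a,\vartheta,\Psi)$, write $U\equiv U'$ if $U-U'$ is a finite sum of terms of the following kind: a $C^1$ function multiplied by $a$, by $\Psi(u)$, or by an entry of $\Psi'(u)$ or $\Psi''(u)$. By the integral form of the mean value theorem, smooth operations preserve this relation near the base point.

From (4.3), $v\equiv0$ and $y\equiv\Sigma u_1$. Since $g''$ is $C^1$, it follows that $\bar g_y\equiv b$ and $\bar g\equiv b^Ty$. Thus $u_1\equiv\ell b$ and $1\equiv\ell\,b^T\Sigma b=\ell$. In turn,
$$\bar w^2\equiv u_1^T\Sigma u_1\equiv1 .$$
Moreover, $\bar K''\equiv\operatorname{diag}(\Sigma,0)$ and $\bar g_{yy}\equiv0$. Therefore
$$\bar J\equiv\begin{pmatrix}I&-\Sigma\bar g_{yv}\\0&I\end{pmatrix},\qquad\bar J^{-1}\bar K''\bar g'\equiv\bar K''\bar g'\equiv\begin{pmatrix}\Sigma b\\0\end{pmatrix}.$$
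We conclude that, for either version of $G$,
$$\ell\equiv1,\qquad\bar w\equiv1,\qquad g'^TK''g'\equiv1,\qquad G\equiv1,\qquad\log\psi\equiv0. \tag{4.4}$$

STEP 5. *Dependence on the moments.* With $\xi=\xi(R,a)$,
$$R\exp(as_1^TY+a^2s_2^TV)=1+aq_1(s)+a^2q_2(s)+a^3q_3(s),$$
where $q_1,q_2,q_3$ are the sums of $\xi_js^j/j!$ over $[j]=1$, $[j]=2$ and $[j]\ge3$, respectively. These are bounded linear maps from the space with norm $\|\xi\|$ into $C^3(\{|s|\le\rho\})$. The coordinates with $[j]\le2$ determine $\vartheta$ polynomially.

Taking logarithms gives $\Psi=aF$, where
$$F=q_3+\Theta(a,q_1,q_2+aq_3),$$
$$\Theta(a,q,\tilde q)=a^{-3}\{\log(1+aq+a^2\tilde q)-aq-a^2(\tilde q-q^2/2)\}.$$
For bounded $q,\tilde q$ and small $a$, $\Theta$ is a convergent power series. It therefore acts smoothly on the Banach algebra $C^3$.

Put $\xi^0=\xi(P,0)$. Consider the open set of pairs $(a,\xi)$ for which $|a|$, $\|\xi-\xi^0\|_{\le2}$ and $|a|\|\xi\|$ are all sufficiently small. On this set $F$ is smooth in $(a,\xi)$ and $\|F\|\le C(1+\|\xi\|)$. In particular $\Psi$ is small, so Steps 2–4 apply.

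Dividing the relations (4.4) by $a$, we find that
$$A=\frac{\bar w-1}a,\qquad B=-\frac{\log\psi}{a\bar w}$$
extend to $C^1$ functions of $(a,\xi)$ on this set, and that
$$w^*=a+a^2A+B/n,\qquad|A|+|B|\le C(1+\|\xi\|). \tag{4.5}$$

To identify $A$ at $a=0$, note that
$$\bar w^2/2=u^T\zeta-\bar K(u)-\ell\{\bar g(\zeta)-1\},$$
and that the right side is stationary in $(u,\zeta,\ell)$. Differentiating in $a$ at $a=0$ gives
$$A(0,\xi)=-F(u^0)-\tfrac12(\Sigma b)^Tg_{yy}(\mu)\Sigma b. \tag{4.6}$$
For $\xi=\xi(R,0)$, the function $F(s)$ equals one sixth of the third cumulant of $s_1^TY$, plus $\operatorname{cov}(s_1^TY,s_2^TV)$. Since $g_{vv}(\mu)=0$, (4.6) reduces to (2.2). Thus $A(0,\xi(R,0))=A_0(R)$.

STEP 6. *Conclusion.* By (4.1), $\|\xi(R',a)-\xi^0\|\le C(a+1/\log n)$. Under the conditions in (a), both laws therefore lie in the set of Step 5. Formula (4.5) gives the stated expansion of $w^*$ for $R'$.

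Let $\Delta A$ and $\Delta B$ be the differences between the values for $R$ and for $R'$. Then
$$|\Delta A|+|\Delta B|\le CD .$$
For small $D$ this follows from the $C^1$ property at $(0,\xi^0)$, and otherwise from the bound in (4.5).

The two values of $\sqrt n\,w^*$ differ by $(x^2\Delta A+\Delta B)/\sqrt n$. Both are at most $C(1+x)$ in modulus, because $aD\le\eta$ and $D\le\sqrt n$. Since $|(\log\bar\Phi)'(u)|\le1+|u|$, part (a) follows.

In (b), both values of $\sqrt n\,w^*$ are $x(1+o(1))$, and between them $(\log\bar\Phi)'=-x(1+o(1))$. Let $\dot A$ be the derivative of $A$ in $\xi$ at $(0,\xi^0)$. Continuity of the derivative gives
$$\log\{Q_R(a)/Q_{R'}(a)\}=-na^3\big\{\dot A[\xi(R,a)-\xi(R',a)]+o(D)\big\}.$$
By the chain rule, $\phi(X)=\dot A[\xi(\delta_X,0)-\xi^0]$. The coordinates with $[j]\le3$ therefore contribute $(R-R')\phi$, and the others contribute $O(D_{\ge4})$. This is (2.3).

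If $d_2=0$, then (4.6) shows that $A(0,\xi)$ equals $-q_3(b)$ plus a function of $\vartheta$. For $\xi=\xi(R,a)$ and $b$ evaluated at $P$, we have $q_3(b)=a^{-3}Re_3(aL)$. This gives (2.4).

Finally, in (c), $\|\xi\|$ is bounded and $\Psi=O(a)$. The assertions follow from the substitution in Step 1, together with (4.4) and (4.5). □
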